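# Learning Reserve Prices from Censored Bids When Bidders Are Anonymous

Claude

*Autonomous unpublished manuscript*

## Abstract

Marla, Xu and Zhou showed that a minimax-regret reserve for a second-price auction can be learned from censored bids with excess regret of order $N^{-2/5}$. Their bidders share one distribution, with a monotone hazard rate (MHR) and a smooth density above the historical reserve. We determine how much of this guarantee survives when the $n$ bidders have different MHR distributions and the records omit their identities.

Identities do not affect the population minimax regret, but they change the learning rate. With $N$ anonymous auctions, the minimax excess regret is of order $N^{-2/(5n)}$. More generally, with at most $k$ distinct observed tails and $M$ further auctions that name the winner, it is of order
$$\bigl(M+N^{1/\min\{n,\,2k-1\}}\bigr)^{-2/5}.$$
Here $n$ is fixed. The upper bound holds under common bounds on the boundary parameters and on two derivatives of the densities. The matching lower bound holds on such a class for every censored fraction of at least $0.82$, with sufficiently large boundary hazards. Under heavier censoring and with no limit on the number of tails, the $N^{-2/(5n)}$ lower bound also holds for expected actual regret against the randomized minimax benchmark, up to a factor $(\log N)^2$.

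## 1 Introduction

A second-price auction with a single reserve pays no attention to who submits which bid. Its revenue depends only on the two highest values. A seller with uncensored records can therefore delete the bidders' names and still estimate the revenue of any reserve at the parametric rate, however much the bidders differ.

Censoring changes the task. If past auctions used a reserve $\lambda$, values below $\lambda$ were never recorded, and a lower reserve must be judged by extrapolation. Marla, Xu and Zhou [13] show how MHR constrains this extrapolation. For identically distributed bidders, the minimax-regret reserve depends on the censored fraction and the hazard just above $\lambda$. Estimating these two numbers costs $O(N^{-2/5})$ in regret, and they prove that this exponent is optimal. Their model makes no use of identities, and they list the common distribution among its limitations.

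### 1.1 Learning without identities

When bidders differ, MHR constrains each bidder separately. It need not hold for the pooled bids. The seller thus has a restriction on individual distributions, while anonymous records mix these distributions together. This raises two questions.

> *Does the $N^{-2/5}$ guarantee extend to asymmetric bidders? If not, how many anonymous auctions does it take to replace records with names?*

### 1.2 Main results

**Identification.** With unlimited data, names are worth nothing. Anonymous records determine the same minimax problem as labeled records (Proposition 3.1).

**Minimax pricing.** Suppose all bidders have the same censored fraction, at least $0.82$, and sufficiently large boundary hazards. The minimax reserve then depends only on the *largest* boundary hazard, and responds to it at first order (Theorem 3.2). The reason is that the worst case for a low reserve has one strong bidder and $n-1$ weak ones, even when all observed tails coincide.

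**Learning from finite data.** Theorems 4.1 and 4.2 give matching upper and lower bounds for every $n$, every number of distinct tails, and every mix of anonymous and labeled auctions. Table 1 lists the main cases. With $n$ different bidders, excess regret $\varepsilon$ takes $\Theta(\varepsilon^{-5n/2})$ anonymous auctions in the worst case. If the winner is named, $\Theta(\varepsilon^{-5/2})$ auctions suffice.

| Records in $N$ auctions | Distinct observed tails | Minimax excess regret |
|---|---|---|
| Winner named | any number | $N^{-2/5}$ |
| Anonymous | one | $N^{-2/5}$ |
| Anonymous | at most two, $n\ge3$ | $N^{-2/15}$ |
| Anonymous | at most $k$ | $N^{-2/(5\min\{n,2k-1\})}$ |
| Anonymous | any number | $N^{-2/(5n)}$ |

*Table 1. Rates for fixed $n$, on smooth classes that contain the instances of Theorem 4.2.*

**Actual regret.** The criterion of [13] selects the worst distribution after seeing the learned reserve. The slow rate does not depend on this convention. Under sufficiently heavy censoring, the bound $N^{-2/(5n)}$ is tight up to $(\log N)^2$ when the distribution is fixed first and the seller may randomize (Theorem 4.3).

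### 1.3 Related work

The closest work is [13], which builds on the censored-data framework of Bu, Simchi-Levi and Wang [3] and Hssaine and Sinclair [9]. We take from [13] the regret criterion, the description of feasible hidden distributions, the chord replacement, and the balance between pricing too high and too low. Its lower bound of order $N^{-2/5}$ is the strongest we know for learning a minimax reserve from censored bids. Our results do not conflict with its upper bound, which assumes a common distribution.

Athey and Haile [1] identify asymmetric auction models using bidder identities, and Cherapanamjeri et al. [4] give finite-sample guarantees from prices and winners' identities. Lamy [11] identifies asymmetric independent values from anonymous bids through the roots of a polynomial, and studies a kernel estimator. Proposition 3.1 adapts his identification argument. Coey et al. [5] choose reserves from the top two uncensored bids. Tang and Wang [14] design robust mechanisms from the exact law of one order statistic.

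The number $\min\{n,2k-1\}$ is familiar from mixture estimation. Heinrich and Kahn [7] and Wu and Yang [15] obtain the rate $N^{-1/(4k-2)}$ for $k$ components. Hundrieser et al. [10] obtain $N^{-1/(2n)}$ for $n$ equally weighted atoms, using moments and elementary symmetric polynomials. Diakonikolas, Kane and Stewart [6] show that the parameters of a Poisson binomial law can be exponentially harder to learn than the law itself. Our estimator and our moment matching follow these ideas.

Hard parameter estimation does not imply a hard decision, as the uncensored auction shows. The main new step is to prove that censoring passes the full difficulty on to the seller's regret.

### 1.4 Organization and notation

Section 2 gives the model. Section 3 studies the population problem, Section 4 states the learning bounds, and Section 5 concludes. The appendices contain the proofs.

We write $e_j$ for the $j$th elementary symmetric polynomial. The positive constants $c,C$ may change between lines. They may depend on $n$, $\lambda$ and the class bounds, but not on sample sizes. Our $N$ counts auctions, whereas that of [13] counts bidders.

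## 2 Model and Objective

### 2.1 Auction model and revenue

There are $n\ge2$ bidders with independent, absolutely continuous values $V_i\ge0$. A profile $F=(F_1,\dots,F_n)$ of distribution functions is *MHR* if every cumulative hazard $H_i=-\log(1-F_i)$ is convex. The true profile $G$ is MHR.

Let $V_{(1)}\ge V_{(2)}$ be the two highest values. Reserve $r$ collects $r\mathbf 1\{V_{(1)}\ge r\}+(V_{(2)}-r)_+$, with expectation $R_F(r)$. The distribution functions of $V_{(1)}$ and $V_{(2)}$ are
$$P=\prod_iF_i,\qquad T=P+\sum_i(1-F_i)\prod_{j\ne i}F_j .$$
Since $R_F(r)=r(1-P(r))+\int_r^\infty(1-T)$, we have
$$R_F(s)-R_F(r)=rP(r)-sP(s)+\int_r^sT(x)\,dx, \tag{2.1}$$
$$R_F'(x)=\sum_i\bigl(1-F_i(x)\bigr)\bigl(1-xH_i'(x)\bigr)\prod_{j\ne i}F_j(x)\quad\text{a.e.} \tag{2.2}$$
Terms with $F_i(x)=1$ are read as zero. In particular, $R_F'\le1$. The regret of reserve $r$ is $\ell_F(r)=R_F^*-R_F(r)$, where $R_F^*=\max_sR_F(s)$.

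### 2.2 Anonymous censored data

The same $n$ bidders take part in each historical auction, with fresh independent values and reserve $\lambda>0$. A value is recorded only if it is at least $\lambda$. In $N$ *anonymous* auctions the seller sees the unordered list of bids. In $M$ *labeled* auctions the seller also sees identities. Our upper bound uses only the winner's identity, while our lower bound allows all identities to be revealed.

Bidder $i$ has *boundary pair*
$$A_i=-\log(1-G_i(\lambda)),\qquad h_i=e^{A_i}g_i(\lambda^+),$$
where $g_i$ is the density. Both numbers are assumed positive and finite, and $1-e^{-A_i}$ is the censored fraction. The part of a distribution above $\lambda$ is its *tail*, and the part below is its *body*.

Let $\mathcal H(A,h)$ be the set of convex nondecreasing functions on $[0,\lambda]$ with $H(0)=0$, $H(\lambda)=A$ and slope at most $h$. These are exactly the cumulative hazards that complete an MHR tail with boundary pair $(A,h)$. They satisfy
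$$(A-h(\lambda-x))_+\le H(x)\le Ax/\lambda. \tag{2.3}$$
Both bounds belong to $\mathcal H(A,h)$. As in [13], we call them the *tangent* and the *chord*.

**Definition 2.1 (Smooth classes).** Fix $0<A_-\le A_+$, $0<h_-\le h_+$, $B,\bar b>0$ and $1\le k\le n$, all known to the seller. The class $\mathcal G_k$ consists of the MHR profiles such that:

1. every boundary pair lies in $\Theta=\{(A,h)\in[A_-,A_+]\times[h_-,h_+]:A\le\lambda h\}$;
2. every $g_i$ is $C^2$ on $[\lambda,\lambda+\bar b]$, with $g_i\le B$ and $|g_i''|\le B$ there;
3. at most $k$ of the $n$ tails are distinct.

The last condition does not restrict the bodies, and it is vacuous when $k=n$.

### 2.3 Minimax regret

Let $\mathcal F(G)$ be the set of MHR profiles with $F_i=G_i$ on $[\lambda,\infty)$ for every $i$. Define
$$W_G(r)=\sup_{F\in\mathcal F(G)}\ell_F(r),\qquad \Delta(G)=\inf_{r\ge0}W_G(r).$$
Bidders with equal tails may have different bodies, so $\Delta(G)$ can exceed the common-distribution benchmark of [13]. The *excess regret* of a possibly randomized rule $\hat r$ is $\mathbb E_G[W_G(\hat r)]-\Delta(G)$.

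For a distribution $\mu$ over reserves, put $\ell_F(\mu)=\int\ell_F\,d\mu$. The randomized benchmark is
$$\Delta_{\rm rand}(G)=\inf_\mu\sup_{F\in\mathcal F(G)}\ell_F(\mu).$$

## 3 Minimax Reserve with Asymmetric Bidders

### 3.1 Identities do not affect the benchmark

The definition of $\mathcal F(G)$ uses labeled tails. Removing the labels leaves the decision problem unchanged.

**Proposition 3.1 (Anonymous identification).** The law of an anonymous record determines the multiset of boundary pairs. Every MHR profile that generates the same law as $G$ has the revenue function of some member of $\mathcal F(G)$.

### 3.2 The worst case singles out one bidder

Rescale values so that $\lambda=1$, and suppose $A_i=A$ for all $i$. The tangent body of bidder $i$ has no mass below
$$\tau_i=1-A/h_i.$$
Write $\bar\tau=\max_i\tau_i$ and $\underline\tau=\min_i\tau_i$.

**Theorem 3.2 (Dependence on the largest hazard).** Fix $n\ge2$ and $A\ge5/3$. There are $\tau_0<1$, $c>0$ and a function $r^\dagger:[\tau_0,1)\to(0,1)$ such that
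$$|r^\dagger(\tau)-r^\dagger(\tau')|\ge c|\tau-\tau'| \tag{3.1}$$
and the following holds. For every MHR profile $G$ with all $A_i=A$ and $\underline\tau\ge\tau_0$,
$$W_G(r)-\Delta(G)\ge c\,\bigl|\min\{r,1\}-r^\dagger(\bar\tau)\bigr|\qquad(r\ge0), \tag{3.2}$$
and $r^\dagger(\bar\tau)$ is the unique minimax reserve.

Near the minimax reserve, the worst loss from pricing too high does not depend on the boundary hazards. The worst loss from pricing too low gives the tangent body to the bidder with the largest hazard and the chord to all others. The seller must therefore learn a maximum over bidders.

## 4 Learning from Anonymous Bids

Throughout this section,
$$m=\min\{n,2k-1\},\qquad N_{\rm eff}=M+N^{1/m},\qquad M+N\ge1.$$

### 4.1 Estimating the boundary pairs

Let $\kappa(x)=(4-6x)\mathbf 1\{0\le x\le1\}$, so that $\int\kappa=1$ and $\int x\kappa=0$. For a bandwidth $w\le\bar b$, give each bidder the complex score
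$$Z_i=\mathbf 1\{V_i<\lambda\}+\sqrt{-1}\;w^{-1}\kappa\bigl((V_i-\lambda)/w\bigr).$$
The real part of its mean is the censored fraction, and the imaginary part approximates the boundary density. An anonymous record reveals the multiset of scores. By independence,
$$\mathbb E\,e_j(Z_1,\dots,Z_n)=e_j(\mathbb EZ_1,\dots,\mathbb EZ_n).$$

The *plug-in rule* has three steps, detailed in Appendix B.1.

1. If $N^{1/m}\ge M$, fit $n$ complex numbers with at most $k$ distinct values to the sample averages of $e_1,\dots,e_m$, and convert them to boundary pairs. Otherwise, estimate the pairs from the labeled auctions.
2. Estimate revenue differences above $\lambda$ from the two highest bids.
3. Post the reserve with the smallest estimated worst-case regret.

### 4.2 Regret of the plug-in rule and a matching lower bound

**Theorem 4.1 (Upper bound).** For every class $\mathcal G_k$ there is a constant $C$ such that the plug-in rule satisfies
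$$\sup_{G\in\mathcal G_k}\bigl\{\mathbb E_G[W_G(\hat r)]-\Delta(G)\bigr\}\le CN_{\rm eff}^{-2/5}.$$

The rule does not need to know whether an optimal reserve is identifiable.

**Theorem 4.2 (Matching lower bound).** Fix $n\ge2$, $1\le k\le n$, $\lambda>0$ and $A\ge5/3$. There are a class $\mathcal G_k$ with $A_-=A_+=A$ and a constant $c>0$ such that, for all $M,N$ and every possibly randomized rule,
$$\sup_{G\in\mathcal G_k}\bigl\{\mathbb E_G[W_G(\hat r)]-\Delta(G)\bigr\}\ge cN_{\rm eff}^{-2/5}.$$

The proof changes bidder $i$'s boundary hazard by $t_iw^2$, using a perturbation of width $w$. Two vectors $t,t'$ can share their first $m-1$ power sums and still have different maxima. For $n=3$ and $k=2$, an example is $(0,\frac34,\frac34)$ and $(\frac14,\frac14,1)$. A labeled auction carries information $O(w^5)$ about which vector is present, and an anonymous auction carries only $O(w^{5m})$. By Theorem 3.2, confusing them costs regret of order $w^2$.

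### 4.3 Actual regret and randomization

A seller may care only about expected regret under the true profile. With unlimited data, the best guarantee for this quantity is $\Delta_{\rm rand}(G)$.

**Theorem 4.3 (Expected actual regret).** Let $M=0$ and $k=n$, and put
$$\mathcal E_N=\inf_{\hat r}\sup_{G\in\mathcal G_n}\bigl\{\mathbb E_G[\ell_G(\hat r)]-\Delta_{\rm rand}(G)\bigr\},$$
where the infimum includes randomized rules. For every class $\mathcal G_n$, we have $\mathcal E_N\le CN^{-2/(5n)}$. For every $A$ that is sufficiently large in terms of $n$, there is a class with $A_-=A_+=A$ on which, for all sufficiently large $N$,
$$\mathcal E_N\ge c\,N^{-2/(5n)}(\log N)^{-2}.$$

This lower bound needs a different argument, because errors in the reserve can now cancel on average. Along a suitable path of profiles, any rule's expected loss against a fixed prior is nearly a polynomial of degree $O(\log N)$. The benchmark, however, has a square-root singularity where the two largest hazards meet. Appendix C shows that the rule cannot follow it.

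## 5 Conclusion

Bidder identities are unnecessary for choosing a reserve when bids are uncensored, and also when censored data are unlimited. With finitely many censored records and asymmetric bidders, deleting them can reduce the effective sample size from $N$ to $N^{1/n}$. Keeping the winner's name prevents this loss.

These are minimax statements for fixed $n$. The hard profiles have nearly tied bidders, change with the sample size, and involve substantial censoring. We do not determine the rate at a fixed profile or under light censoring, or whether the logarithmic factor in Theorem 4.3 is necessary.

## A Proofs for the Population Problem

### A.1 Proof of Proposition 3.1

For $x\ge\lambda$, the anonymous law determines the polynomial
$$\mathbb E\prod_i(z-\mathbf 1\{V_i\le x\})=\prod_i(z-F_i(x)).$$
It therefore determines the sorted values of $F_1(x),\dots,F_n(x)$, and hence $P(x)$ and $T(x)$.

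Order the bidders lexicographically by $(F_i(\lambda),F_i'(\lambda^+))$. The right derivatives exist by convexity of $H_i$. As $u\downarrow0$, the $i$th smallest value at $\lambda+u$ is $F_i(\lambda)+uF_i'(\lambda^+)+o(u)$. This determines the multiset of boundary pairs.

Suppose $F$ generates the same law as $G$. Relabel $F$ so that the boundary pairs agree, and attach its bodies to the tails of $G$. The result belongs to $\mathcal F(G)$ and has the same functions $P,T$ as $F$. ∎

### A.2 Proof of Theorem 3.2

Since $h_i\ge A>1$, formula (2.2) makes revenue nonincreasing above $1$. Thus $W_G(r)\ge W_G(1)$ for $r\ge1$. On $[0,1]$ we have $W_G=\max\{L,U\}$, where
$$L(r)=\sup_{F\in\mathcal F(G)}\max_{s\le r}\{R_F(s)-R_F(r)\},\qquad U(r)=\sup_{F\in\mathcal F(G)}\max_{r\le s\le1}\{R_F(s)-R_F(r)\}.$$
Write $\bar F(x)=1-e^{-Ax}$ for the chord's distribution function. We impose finitely many conditions on $\tau_0$ below. Each holds once $\tau_0$ is close enough to $1$, in terms of $n$ and $A$ only.

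*Step 1: pricing too high.* For $r<1$, call $H$ *admissible on* $[0,r]$ if it is convex and nondecreasing, $H(0)=0$, and
$$H(r)+(1-r)H'(r^-)\le A.$$
Every feasible body restricts to an admissible function. Conversely, extend an admissible function linearly to the point $(1,A)$. The extension is convex with slope at most $A/(1-r)$, so it is feasible for bidder $i$ when $r\le\tau_i$.

Let $L_0(r)$ be the supremum of (2.1) over $s\le r$ and admissible profiles. It depends only on $r$, $n$ and $A$, and $L=L_0$ on $[0,\underline\tau]$.

For $s\le r$, we have $T\ge P(s)$ on $[s,r]$. Hence
$$R_F(s)-R_F(r)\le r\,(P(r)-P(s)). \tag{A.1}$$
This gives $L_0(r)\le r\bar F(r)^n$.

Now shift $s$, $r$ and all the cumulative hazards to the right by $\varepsilon<1-r$. Admissibility is preserved, and (2.1) increases by $\varepsilon(P(r)-P(s))$. By (A.1), $L_0(r+\varepsilon)\ge(1+\varepsilon/r)L_0(r)$. Thus $L_0(r)/r$ is nondecreasing.

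If all bodies are chords, revenue strictly decreases on $(1/A,1)$. So $L_0$ is positive there, and we can fix $\rho\in(1/A,1)$ with
$$L_0(\rho)>\int_\rho^1\bar F^{\,n-1}.$$
Require $\tau_0>\rho$. On $[0,\rho]$, the function $L_0$ equals $L$ computed with all boundary hazards set to $A/(1-\rho)$. For these hazards, (2.2) gives $|R_F'|\le A/(1-\rho)$ on $[0,1]$. Hence $L_0$ is Lipschitz on $[0,\rho]$.

*Step 2: pricing too low.* For $r\le\bar\tau$, put
$$U_0(r)=\int_r^{\bar\tau}\bar F(x)^{n-1}\,dx.$$
Give the tangent to a bidder with $\tau_i=\bar\tau$, give the chord to the others, and take $s=\bar\tau$. Then (2.1) shows $U(r)\ge U_0(r)$. We prove equality for $r\in[1/A,\rho]$.

Fix $F$ and $s\in(r,1]$. On $[0,s]$, replace each $H_i(x)$ by $xH_i(s)/s$. This preserves $P(s)$ and does not decrease $P(r)$ or $T$, so (2.1) does not decrease. Set
$$\theta=\frac{(s-\bar\tau)_+}{1-\underline\tau}\in[0,1],\qquad \theta'=\frac{\theta}{2n+1}.$$
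By (2.3), $H_i(s)\ge h_i(s-\tau_i)_+\ge A\theta$. After the replacement we therefore have $\theta'\le H_i(x)\le Ax$ and $xH_i'(x)=H_i(x)$ on $(r,s)$. Formula (2.2) becomes
$$R'(x)=\sum_i(1-F_i)\bigl(1+\log(1-F_i)\bigr)\prod_{j\ne i}F_j .$$

This expression is convex in each $F_i$ separately. Its maximum over the box $H_i\in[\theta',Ax]$ is thus attained at a vertex. A coordinate with $H_i=Ax\ge1$ contributes a nonpositive summand. Suppose $j$ coordinates equal $\theta'$.

- If $j=0$, the expression is at most $0$.
- If $j=1$, it is at most $(1-\theta')\bar F^{\,n-1}$.
- If $j\ge2$, it is at most $n\theta'\bar F^{\,n-2}\le2n\theta'\bar F^{\,n-1}\le(1-\theta')\bar F^{\,n-1}$, because $\bar F(x)>1/2$.

Hence $R'\le(1-\theta')\bar F^{\,n-1}$ on $(r,s)$. Integration gives
$$R_F(s)-R_F(r)\le(1-\theta')U_0(r)+(s-\bar\tau)_+
=U_0(r)-\theta\Bigl[\frac{U_0(r)}{2n+1}-(1-\underline\tau)\Bigr].$$
Put $\Delta_0=\int_\rho^{\tau_0}\bar F^{\,n-1}$, so that $U_0(r)\ge\Delta_0$. Require $\Delta_0\ge(2n+1)(1-\tau_0)$. The bracket is then nonnegative, which proves $U=U_0$ on $[1/A,\rho]$.

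*Step 3: the crossing.* Since $A>2-1/e$, we may require $A\tau_0>2-1/e$. Then
$$U_0(1/A)\ge(\tau_0-1/A)(1-1/e)^{n-1}>(1-1/e)^n/A\ge L_0(1/A).$$
Also $U_0(\rho)<L_0(\rho)$. So there is a unique $r^\dagger=r^\dagger(\bar\tau)\in(1/A,\rho)$ with
$$L_0(r^\dagger)+\int_0^{r^\dagger}\bar F^{\,n-1}=\int_0^{\bar\tau}\bar F^{\,n-1}.$$
The left side is Lipschitz in $r^\dagger$. The right side has derivative at least $2^{1-n}$ in $\bar\tau$. This proves (3.1). The common value $\Delta_*=L_0(r^\dagger)=U_0(r^\dagger)=W_G(r^\dagger)$ lies in $[\Delta_0,\rho\bar F(1)^n]$.

*Step 4: global growth.* We treat three ranges of reserves.

For $r\le r^\dagger$, integrating over the upper half of $[r,r^\dagger]$ gives
$$W_G(r)-\Delta_*\ge\int_r^{r^\dagger}\bar F^{\,n-1}\ge\tfrac12(1-e^{-1/2})^{n-1}(r^\dagger-r).$$

For $r^\dagger\le r\le\underline\tau$, Step 1 gives
$$W_G(r)\ge\Delta_*\,r/r^\dagger\ge\Delta_*+\Delta_0(r-r^\dagger).$$

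For $\underline\tau\le r\le1$, put $\eta=\sqrt{1-\underline\tau}$ and give every bidder the body $A(x-1+\eta)_+/\eta$. It is feasible because $A/\eta\le A/\eta^2=\min_ih_i$. Comparison with $s=1-\eta$ gives
$$W_G(r)\ge(1-\eta^2)\bigl(1-e^{-A(1-\eta)}\bigr)^n-\eta .$$
For $\tau_0$ near $1$, this is at least $\frac{1+\rho}2\bar F(1)^n\ge\Delta_*+\frac{1-\rho}2\bar F(1)^n$.

Together these bounds prove $\Delta(G)=\Delta_*$, inequality (3.2) and uniqueness. ∎

## B Proofs of the Learning Rates

### B.1 The upper bound

**Lemma B.1 (Recovering a multiset).** Let $z,\tilde z\in\mathbb C^n$ have coordinates in a fixed disc, each with at most $k$ distinct values. Put $\varepsilon=\max_{j\le m}|e_j(z)-e_j(\tilde z)|$. After a permutation, $\max_i|z_i-\tilde z_i|\le C\varepsilon^{1/m}$.

*Proof.* The case $m=n$ is the classical perturbation bound for roots, and the other case is a moment comparison in the spirit of [7, 15].

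Let $p,\tilde p$ be the monic polynomials with roots $z,\tilde z$. Take $\rho>C_1\varepsilon^{1/m}$ with $C_1$ large. We may assume $\rho\le1$, since otherwise the bound $C\rho$ is trivial. Let $\Omega$ be the union of the open discs of radius $\rho$ around all the roots, with $\rho$ chosen so that no two discs are tangent. Each component of $\Omega$ has diameter at most $4n\rho$. It suffices to show that each contains equally many roots of $p$ and $\tilde p$.

If $m=n$, then $|p-\tilde p|\le C\varepsilon<\rho^n\le|p|$ on $\partial\Omega$, and Rouché's theorem applies.

If $m=2k-1$, let $\zeta_1,\dots,\zeta_l$, with $l\le2k$, be the distinct roots of $p\tilde p$. For some polynomial $S$ and all large $|x|$,
$$\frac{p'}{p}-\frac{\tilde p'}{\tilde p}=\frac{S(x)}{\prod_a(x-\zeta_a)}=\sum_{j\ge1}\frac{\sum_i(z_i^j-\tilde z_i^j)}{x^{j+1}}.$$
Multiplying by $\prod_a(x-\zeta_a)$ and taking polynomial parts shows that $S$ involves only the terms $j\le l-1\le m$. By Newton's identities, its coefficients are $O(\varepsilon)$. The left side is thus at most $C\varepsilon\rho^{-2k}$ in modulus on $\partial\Omega$, a set of length at most $4\pi k\rho$. By the argument principle, the root counts in a component differ by at most $C\varepsilon\rho^{-m}<1$. ∎

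*Proof of Theorem 4.1 and the upper bound in Theorem 4.3.*

*Anonymous estimates.* Suppose $N^{1/m}\ge M$, and take $w=\bar bN^{-1/(5m)}$. The vector $z=(\mathbb EZ_i)_i$ has at most $k$ distinct coordinates, each of modulus at most $1+4B$. Taylor's theorem gives
$$z_i=1-e^{-A_i}+\sqrt{-1}\,h_ie^{-A_i}+O(w^2).$$
Let $\hat e_j$ be the sample average of $e_j(Z)$. Independence and $\mathbb E|Z_i|^2\le C/w$ give
$$\mathbb E|\hat e_j-e_j(z)|\le C(Nw^m)^{-1/2}\qquad(j\le m).$$

Choose $\hat z$ to minimize $\max_{j\le m}|e_j(\hat z)-\hat e_j|$ among vectors with at most $k$ distinct coordinates in that disc. Since $z$ is a candidate, Lemma B.1 and Jensen's inequality give, after a permutation,
$$\mathbb E\max_i|\hat z_i-z_i|\le C(N^{1/m}w)^{-1/2}.$$
The map $(A,h)\mapsto1-e^{-A}+\sqrt{-1}\,he^{-A}$ has a Lipschitz inverse on the image of $\Theta$. Move each $\hat z_i$ to a nearest point of this image and invert. The resulting pairs have expected error $O(N^{-2/(5m)})$.

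*Labeled estimates.* Suppose $M>N^{1/m}$, and take $w=\bar bM^{-1/5}$. Let $\omega_0$ be the probability of no bid, and $\omega_i$ the probability that only bidder $i$ bids. The winner's identity makes these events observable. Their probabilities have a known positive lower bound on the class, and $A_i=\log(1+\omega_0/\omega_i)$. The statistic
$$\mathbf 1\{\text{only }i\text{ bids}\}\,w^{-1}\kappa((V_i-\lambda)/w)$$
has mean $\omega_ih_i+O(w^2)$ and variance $O(1/w)$. Take sample averages, clip the frequencies at their known lower bound, solve for $(A_i,h_i)$, and project onto $\Theta$. The expected error is $O(M^{-2/5})$.

In both cases, after relabeling, $\eta=\max_i(|\hat A_i-A_i|+\lambda|\hat h_i-h_i|)$ satisfies $\mathbb E\eta\le CN_{\rm eff}^{-2/5}$.

*From estimates to regret.* By (2.2), revenue is nonincreasing beyond $\bar\lambda=\max\{\lambda,1/h_-\}$. We may restrict all reserves to $[0,\bar\lambda]$. Put
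$$Q_F(r)=R_F(r)-R_F(\lambda)=\lambda P(\lambda)-rP(r)+\int_\lambda^rT,$$
so that $\ell_F=\sup Q_F-Q_F$.

Above $\lambda$, $Q_F=Q_G$ for all $F\in\mathcal F(G)$. Define $\hat Q$ there by using the empirical versions of $P$ and $T$ from all $M+N$ auctions. The Dvoretzky–Kiefer–Wolfowitz inequality shows that $\eta'=\sup_{[\lambda,\bar\lambda]}|\hat Q-Q_G|$ has mean $O((M+N)^{-1/2})$.

For $(A,h),(A',h')\in\Theta$ and $H\in\mathcal H(A,h)$, the function
$$\tilde H(x)=\max\bigl\{\min\{1,A'/A\}H(x),\ A'-h'(\lambda-x)\bigr\} \tag{B.1}$$
belongs to $\mathcal H(A',h')$. By (2.3), $\|\tilde H-H\|_\infty\le|A-A'|+\lambda|h-h'|$. Moreover, $P$ and $T$ are 1-Lipschitz in each $F_i$. Moving all bodies between the true and estimated pairs, in either direction, therefore changes $Q_F$ on $[0,\lambda]$ by at most $2n\lambda\eta$.

Form estimated regret functions by using bodies in $\prod_i\mathcal H(\hat A_i,\hat h_i)$ below $\lambda$ and $\hat Q$ above it. Each true regret function is uniformly within $\xi=4n\lambda\eta+2\eta'$ of an estimated one, and conversely.

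The rule minimizes the estimated worst case over a grid that contains $0$ and has mesh at most $\bar\lambda/N_{\rm eff}$. Since $R_F'\le1$, rounding a reserve down costs at most the mesh. Hence
$$W_G(\hat r)\le\Delta(G)+2\xi+\bar\lambda/N_{\rm eff}.$$
Taking expectations proves Theorem 4.1.

Minimizing over distributions on the grid instead gives $\hat\mu$ with $\ell_G(\hat\mu)\le\Delta_{\rm rand}(G)+2\xi+\bar\lambda/N_{\rm eff}$. Drawing the reserve from $\hat\mu$ proves the upper bound in Theorem 4.3. All the objectives above are continuous on compact sets, so their minimizers can be selected measurably. ∎

### B.2 The lower bound

**Lemma B.2 (Matching moments with few values).** There are $t,t'\in[0,1]^n$, each with at most $k$ distinct coordinates, such that $e_j(t)=e_j(t')$ for $j<m$ and $\max_it_i\ne\max_it_i'$.

*Proof.* For $m=1$, take the constant vectors $0$ and $1$. For $m\ge2$, we use a weighted form of the Hobby–Rice argument [8].

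Fix positive integers $n_1,\dots,n_m$ with sum $n$. For $y$ on the unit sphere of $\mathbb R^m$, set $x_0=0$ and $x_i=y_1^2+\dots+y_i^2$. Let $\sigma_y$ equal $n_i\operatorname{sign}(y_i)$ on $(x_{i-1},x_i)$. The map
$$y\mapsto\Bigl(\int_0^1\sigma_y(x)x^j\,dx\Bigr)_{j=0}^{m-2}\in\mathbb R^{m-1}$$
is continuous and odd. By the Borsuk–Ulam theorem, it has a zero.

A nonzero step function orthogonal to all polynomials of degree at most $m-2$ changes sign at least $m-1$ times. At the zero, all $m$ intervals therefore have positive length and the signs alternate.

For each interval $(x_{i-1},x_i)$, put $n_i$ copies of its even-indexed endpoint in $t$, and $n_i$ copies of its odd-indexed endpoint in $t'$. Orthogonality says that the power sums of orders $1,\dots,m-1$ agree. By Newton's identities, so do $e_1,\dots,e_{m-1}$. Each vector has at most $\lceil(m+1)/2\rceil\le k$ distinct values, and exactly one contains $x_m=1$. ∎

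**A family of tails.** Rescaling values multiplies regret by the same factor, so take $\lambda=1$. Let $h$ lie in a compact subset of $(A,\infty)$. The base distribution has cumulative hazard $Ax$ on $[0,1]$, and $A+hu+u^2/2$ at $1+u$ for $u\ge0$. Call its density $g$.

Fix $\varphi\in C^2[0,\infty)$ that vanishes on $[1,\infty)$, with $\varphi(0)=1$ and $\int\varphi=0$. For $|a|\le2$, keep the body and use the tail density
$$g^a(1+u)=g(1+u)+a\,e^{-A}w^2\varphi(u/w).$$

On $[1,1+w]$, the survival function, the density and its derivative change by $O(w^3)$, $O(w^2)$ and $O(w)$. Beyond $1+w$ they do not change. The derivative of the tail hazard is thus $1+O(w)$. For all small $w$, we obtain an MHR distribution with boundary pair $(A,h+aw^2)$. The bounds on $g^a$ and $(g^a)''$ over $[1,2]$ are uniform in $a$, $w$ and $h$. For $t\in[-2,2]^n$, let $G^t$ be the profile with parameters $t_1,\dots,t_n$.

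Let $\nu$ be the law of one censored record under the base distribution. The perturbed record has density $1+af$ with respect to $\nu$, where
$$\int f\,d\nu=0,\qquad\int f^2d\nu\le Cw^5,\qquad|f|\le\tfrac14$$
for small $w$.

An unordered record is statistically equivalent to the same record in uniformly random order, $(Y_1,\dots,Y_n)$. Averaging $\prod_i(1+t_if(Y_i))$ over permutations of $t$ gives its density with respect to $\nu^{\otimes n}$:
$$p_t=\sum_{j=0}^n\binom nj^{-1}e_j(t)\,e_j\bigl(f(Y_1),\dots,f(Y_n)\bigr)\ \ge\ 2^{-n}. \tag{B.2}$$
The factor $e_j(f(Y_1),\dots,f(Y_n))$ has squared $L^2(\nu^{\otimes n})$ norm $O(w^{5j})$.

*Proof of Theorem 4.2.* Take $h=A/(1-\tau_0)$, with $\tau_0$ from Theorem 3.2, and take $t,t'$ from Lemma B.2. For all small $w$, the profiles $G^t$ and $G^{t'}$ belong to one fixed class $\mathcal G_k$ and satisfy the hypotheses of Theorem 3.2.

The terms $j<m$ of (B.2) are the same for both profiles. Their anonymous records thus have $\chi^2$ divergence at most $Cw^{5m}$. Their fully labeled records have Kullback–Leibler divergence at most $Cw^5$. The Kullback–Leibler divergence between the complete samples is at most
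$$C(Mw^5+Nw^{5m}).$$
Set $w=w_0N_{\rm eff}^{-1/5}$ with $w_0$ small. By Pinsker's inequality, the total variation distance is at most $1/2$.

The two values of $\bar\tau$ differ by at least $cw^2$. By (3.1) and (3.2), the excess regrets of any reserve under the two profiles sum to at least $cw^2$. Both are nonnegative. Integrating against the overlap of the sample laws, and over the rule's randomness, shows that one expected excess regret is at least $cw^2/4$. ∎

## C The Lower Bound for Actual Regret

### C.1 The randomized population game

Take $\lambda=1$, $A_i=A\ge500n$, and $h_i=Ay_i$ with $y\in[10,20]^n$. Then $\tau_i=1-1/y_i\in[0.9,0.95]$. Reserves above $1$ are dominated, so we restrict them to $[0,1]$. We also replace each value by $\min\{V_i,1\}$. This leaves regret unchanged and shows that $0\le\ell_F\le1$.

Let $\mathcal B(y)=\prod_i\mathcal H(A,Ay_i)$, and write $\Gamma(y)$ for $\Delta_{\rm rand}$. The function $\Gamma$ is symmetric and nondecreasing in each coordinate. The set $\mathcal B(y)$ is compact in the uniform norm, and $\ell_F(r)$ is jointly continuous by (2.1). The minimax theorem gives a prior $\Pi_y$ on $\mathcal B(y)$ such that
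$$\mathbb E_{\Pi_y}\ell_F(r)\ge\Gamma(y)\qquad\text{for all }r\in[0,1]. \tag{C.1}$$

Let $s_F$ be the smallest optimal reserve, and let $\beta_F=\Pr_F(V_{(2)}>0.45)$. We realize values as $V_i=\sup\{x\le1:H_i(x)\le E_i\}$, with independent standard exponentials $E_i$.

**Lemma C.1 (Least favorable priors).** For every $y\in[10,20]^n$,
$$|\Gamma(y)-\bar\tau/e|\le n/A,\qquad\mathbb E_{\Pi_y}\beta_F\le200n/A,\qquad\Pi_y(s_F\le0.9)\ge1/5.$$

*Proof.* We use the two optimal strategies of the one-buyer game of Bergemann and Schlag [2].

Let $\mu_0$ have density $1/r$ on $[\bar\tau/e,\bar\tau]$. Given the values, its expected payment is
$$\bigl(\min\{V_{(1)},\bar\tau\}-\bar\tau/e\bigr)_++\int(V_{(2)}-r)_+\,d\mu_0(r).$$
Since $\bar\tau/e<0.35$, the integral exceeds $1/100$ when $V_{(2)}>0.45$. Also $R_F^*\le\mathbb EV_{(1)}$, and (2.3) gives $\mathbb E(V_{(1)}-\bar\tau)_+\le n/A$. Therefore
$$\ell_F(\mu_0)\le\bar\tau/e+n/A-\beta_F/100. \tag{C.2}$$

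For the reverse bound, draw $\sigma\in[\bar\tau/e,\bar\tau]$ with $\Pr(\sigma\ge x)=\bar\tau/(ex)$ on that interval. Then $\mathbb E\sigma=2\bar\tau/e$. Give a bidder with the largest hazard, say bidder 1, the body $A(x-\sigma)_+/(1-\sigma)$. Give the others the chord.

We have $R_F^*\ge\sigma$, $V_1\le\sigma+E_1/A$, and $V_j\le E_j/A$ for $j>1$. The payment at reserve $r$ is at most $r\mathbf 1\{V_1\ge r\}+\sum_{j>1}V_j$. Since $r\Pr(\sigma\ge r-z)\le\bar\tau/e+z$ for $z\ge0$, the average payment is at most $\bar\tau/e+n/A$. Thus $\Gamma(y)\ge\bar\tau/e-n/A$.

Together with (C.1) and (C.2), this proves the first two claims. For the third, $R_F'\le1$ gives $\ell_F(0.9)\le0.1$ whenever $s_F>0.9$. So $0.3\le\Gamma(y)\le\Pi_y(s_F\le0.9)+0.1$. ∎

**Lemma C.2 (Lowering boundary hazards).** Let $y,y'\in[10,20]^n$ with $\|y-y'\|_\infty\le d$, and let $F\in\mathcal B(y)$. Define $\tilde F\in\mathcal B(y')$ by
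$$\tilde H_i(x)=\max\{H_i(x),\,A-Ay_i'(1-x)\}.$$
Then $\ell_F\le\ell_{\tilde F}+d$. The error $d$ can be replaced by $d(1+n\sqrt A)\beta_F$ in either of these cases:

1. $s_F\le0.9$;
2. some bidder minimizing $H_i(s_F)$ has $y_i'\ge y_i$.

*Proof.* With the same exponentials, $\tilde V_i=\min\{V_i,\,1-(1-E_i/A)_+/y_i'\}$. By (2.3), $V_i\le1-(1-E_i/A)_+/y_i$. Hence
$$V_i-d\le\tilde V_i\le V_i,\qquad\min\{\tilde V_i,0.9\}=\min\{V_i,0.9\},$$
and $\tilde V_i=V_i$ if $y_i'\ge y_i$. Payments are monotone in values, so $\ell_F-\ell_{\tilde F}\le R_F^*-R_{\tilde F}^*$.

Write $s=s_F$. Posting $(s-d)_+$ or $s$ under $\tilde F$ gives, respectively,
$$R_F^*-R_{\tilde F}^*\le d\Pr(V_{(1)}\ge s),\qquad R_F^*-R_{\tilde F}^*\le\tilde P(s)-P(s)+d\beta_F. \tag{C.3}$$
The first inequality proves the general bound. If $s\le0.9$, then $\tilde P(s)=P(s)$, which proves case 1.

In case 2 we may assume $s>0.9$. Order $S_i=e^{-H_i(s)}$ as $S_1\ge S_2\ge\cdots$, with bidder 1 unchanged. Since $\tilde H_i-H_i\le Ad$, we have $\tilde P(s)-P(s)\le nAdS_2$. Also $\Pr(V_{(1)}\ge s)\le nS_1$. So (C.3) gives
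$$R_F^*-R_{\tilde F}^*\le d\beta_F+nd\min\{S_1,AS_2\}\le d\beta_F+nd\sqrt{AS_1S_2}.$$
Convexity gives $H_i(0.45)\le H_i(s)/2$. Hence $\beta_F\ge\sqrt{S_1S_2}$, which finishes the proof. ∎

Put $\gamma=200n(1+n\sqrt A)/A$, which tends to zero as $A\to\infty$. The lemmas have three consequences.

**(a) Continuity.** The function $\Gamma$ is 1-Lipschitz in $\|\cdot\|_\infty$, by the general bound in Lemma C.2.

**(b) Ties.** Suppose $y'$ is obtained from $y$ by lowering some, but not all, members of a group of equal coordinates, each by at most $d$. Then
$$\Gamma(y')\ge\Gamma(y)-\gamma d.$$
Indeed, draw $F$ from $\Pi_y$. Permute the tied bidders so that one with the smallest $H_i(s_F)$ in the group has a coordinate that is not lowered. Case 2 of Lemma C.2 then applies. The law of $\tilde F$ is a prior on $\mathcal B(y')$ with expected regret at least $\Gamma(y)-\gamma d$ at every reserve.

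**(c) A linear test of near-optimality.** Define
$$\Lambda_y(\mu)=\mathbb E_{\Pi_y}[\ell_F(\mu)\mid s_F\le0.9].$$
Suppose $\|y-y'\|_\infty\le d$ and $\sup_{F\in\mathcal B(y')}\ell_F(\mu)\le\Gamma(y')+\varepsilon$. Then
$$\Gamma(y)-4(\varepsilon+2d)\le\Lambda_y(\mu)\le\Gamma(y')+\varepsilon+5\gamma d. \tag{C.4}$$
The upper bound follows from case 1 of Lemma C.2 and Lemma C.1. For the lower bound, the variable $\Gamma(y)+\varepsilon+2d-\ell_F(\mu)$ is nonnegative on $\mathcal B(y)$, by Lemma C.2 and (a). Its mean under $\Pi_y$ is at most $\varepsilon+2d$, by (C.1). Its conditional mean is therefore at most $5(\varepsilon+2d)$.

### C.2 Proof of the lower bound in Theorem 4.3

Put $c_0=10^{-3}$, and take $A\ge500n$ large enough that $\gamma\le c_0/48$. We use the tails of Appendix B.2 with $h=Ay_0$, where $y_0\in[11,19]$. Set
$$w=w_0N^{-1/(5n)},\qquad\delta=w^2/A,$$
with $w_0$ small. For $t\in[-2,2]^n$, the profile $G^t$ has $y_i=y_0+\delta t_i\in[10,20]$. One fixed class $\mathcal G_n$ contains all these profiles and all their completions.

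Suppose a rule has $\mathbb E_G[\ell_G(\hat r)]\le\Delta_{\rm rand}(G)+\varepsilon$ throughout this class. We may assume $\varepsilon\le\delta$, since otherwise the claimed bound holds. We may also replace $\hat r$ by $\min\{\hat r,1\}$. The data do not depend on the bodies. So the law of $\hat r$ under $G^t$ is $\varepsilon$-optimal in the game with $y_i=y_0+\delta t_i$.

*Step 1: a tie at which the benchmark is sensitive.* By Lemma C.1,
$$\Gamma(19,\dots,19)-\Gamma(11,\dots,11)\ge\frac{8}{209e}-\frac{2n}A\ge\frac1{100}.$$
Cover $[11,19]$ by at most $10/\delta$ consecutive intervals of length $\delta$. Along the diagonal, $\Gamma$ increases by at least $c_0\delta$ over one of them. Let $y_0$ be its left endpoint, and write $\Gamma_0(t)=\Gamma((y_0+\delta t_i)_i)$.

Fix distinct numbers $b=(b_3,\dots,b_n)$ in $(-2,-1)$, with $b$ empty if $n=2$. By (b) and monotonicity,
$$\Gamma_0(1,1,b)-\Gamma_0(0,0,b)\ge(c_0-3\gamma)\delta\ge c_0\delta/2.$$
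Let $\eta$ be the reciprocal of a large integer, chosen in Step 3. Telescoping gives an $a\in[0,1-\eta]$ with
$$\Gamma_0(a+\eta,a+\eta,b)-\Gamma_0(a,a,b)\ge c_0\delta\eta/2.$$
Applying (b) once more,
$$\Gamma_0(a+\eta,a-\eta,b)-\Gamma_0(a,a,b)\ge(c_0/2-2\gamma)\delta\eta. \tag{C.5}$$

*Step 2: a path along which the record law is affine.* Put $q(z)=\prod_{j=3}^n(z-b_j)$. Let $t(u)$ be the vector of roots of
$$(z-a)^2q(z)-u\,q(a).$$
There is a $u_0\in(0,1]$, independent of $a\in[0,1]$, such that for $0\le u\le u_0$ the roots lie in $[-2,2]$ and
$$\|t(u)-(a+\sqrt u,\,a-\sqrt u,\,b)\|_\infty\le Cu. \tag{C.6}$$
This follows from the inverse function theorem, applied at each simple root $b_j$ and to the equation $(z-a)\sqrt{q(z)/q(a)}=\pm\sqrt u$ near $a$.

Only $e_n(t(u))$ varies with $u$, and it does so affinely. By (B.2),
$$p_{t(u)}/p_{t(0)}=1+u\xi,$$
where $\xi$ has mean zero and second moment at most $Cw^{5n}$ under $p_{t(0)}$. For small $w_0$, this moment is at most $1/(4N)$.

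The likelihood ratio of the full sample is $\sum_ju^je_j(\xi_1,\dots,\xi_N)$. Its $j$th coefficient has squared $L^2$ norm at most $\binom Nj(4N)^{-j}\le4^{-j}$.

Let $\mu_u$ be the law of $\hat r$ under $G^{t(u)}$. Let $\Lambda$ be the functional in (c) at the point $t(\eta^2)$, and set $\psi(u)=\Lambda(\mu_u)$. This is the expectation of one fixed $[0,1]$-valued statistic. So $\psi$ is a polynomial whose $j$th coefficient is at most $2^{-j}$ in absolute value. With $D=\lceil\log_2N\rceil$, it is within $1/N$ of its degree-$D$ truncation on $[0,u_0]$.

By (C.4) with $d\le4\delta$, and by (a), $\psi$ stays within $36\delta$ of a constant on $[0,u_0]$. Also $1/N\le\delta$ for large $N$. Markov's inequality states that a polynomial of degree at most $D$, bounded by $K$ on $[0,u_0]$, has derivative bounded by $2D^2K/u_0$ there. Applying it to the truncation minus that constant gives
$$\psi(\eta^2)-\psi(0)\le CD^2\delta\eta^2+2/N. \tag{C.7}$$

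*Step 3: comparison with the benchmark.* For small $\eta$, (C.6) gives $\|t(\eta^2)-t(0)\|_\infty\le2\eta$. Apply (C.4) first with $d=0$ and then with $d=2\delta\eta$:
$$\psi(\eta^2)\ge\Gamma_0(t(\eta^2))-4\varepsilon,\qquad\psi(0)\le\Gamma_0(t(0))+\varepsilon+10\gamma\delta\eta.$$
By (C.5), (C.6) and (a),
$$\psi(\eta^2)-\psi(0)\ge(c_0/2-12\gamma)\delta\eta-C\delta\eta^2-5\varepsilon .$$
Combining this with (C.7) and $12\gamma\le c_0/4$ yields
$$5\varepsilon\ge\tfrac14c_0\delta\eta-C_1D^2\delta\eta^2-2/N,$$
where $C_1$ does not depend on $a$, $\eta$ or $N$.

Choose $\eta=1/\lceil8C_1D^2/c_0\rceil$. Then $5\varepsilon\ge c_0\delta\eta/8-2/N$. For all sufficiently large $N$, we conclude that
$$\varepsilon\ge c\,\delta/D^2\ge c\,N^{-2/(5n)}(\log N)^{-2}.\qquad∎$$
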